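# Directed Information Over All Couplings of Two Sources

Claude

*Autonomous unpublished manuscript*

**Abstract—** Directed information (DI) has been used to score the similarity of two videos. Separately recorded videos come with no joint law, so the score depends on a coupling that the data do not specify. We ask which values it can take, over a fixed finite alphabet. For two memoryless sources, we give a single-letter description of all attainable forward, backward, and instantaneous information rates. Sequences of length $M$ reach every point of this region within $O(M^{-1/2})$, and this order cannot be improved in general. For such sources, the largest symmetrized DI defines a metric on distributions up to relabeling, which the majorization join determines within a sharp factor of two. For arbitrary sources, the largest one-way DI is given up to $O(\sqrt{M\ln M})$ by an optimal transport problem between self-information paths. For memoryless or stationary irreducible Markov sources with equal entropy rates and varentropy rates $\sigma^2,\sigma'^2$, it falls short of the target entropy by $|\sigma-\sigma'|\sqrt{2M/\pi}+o(\sqrt M)$. This leading coefficient is exactly twice the one for mutual information.

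**Index Terms—** Directed information, majorization, minimum entropy coupling, optimal transport, second-order asymptotics, video similarity.

## I. INTRODUCTION

Video retrieval compares sequences recorded at different times and places. Chen, Hero, and Savarese [1] proposed to compare them by directed information (DI). Their method, SODA, quantizes the features of two videos, forms a joint histogram, shrinks it toward a target, and computes its DI. A symmetrized DI then serves for nearest neighbor indexing.

The analysis in [1] takes joint realizations of the two feature sequences as given. For separately recorded videos, however, nothing dictates which realization of one belongs with which realization of the other. Each video supplies its own law, and the pairing supplies a coupling. This raises a question that precedes estimation: *given the laws of two sequences, which directed information flows can a coupling produce?*

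For mutual information (MI), the first-order answer is known. The best coupling of two memoryless sources attains the smaller entropy [2], so it sees nothing else about them. The answer for DI has more structure. We prove the following for finite alphabets.

1) For memoryless sources, the attainable forward, backward, and instantaneous rates form a single-letter region. We also find the worst-case order of convergence to it in the sequence length (Proposition 1).

2) For memoryless sources, the best symmetrized DI defines a metric that separates any two distributions that are not relabelings of each other. An explicit formula gives this metric within a sharp factor of two (Proposition 2).

3) For arbitrary sources, the best one-way DI is determined, up to a sublinear error, by a transport problem whose cost is a running maximum. For stationary ergodic sources, the largest possible MI rate can be divided between the two directions in any proportion (Proposition 3).

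4) For sources of equal entropy rate that satisfy an invariance principle, we find the square-root term of the best DI. Its coefficient is twice that for MI (Proposition 4).

## II. RELATED WORK

DI is due to Massey [3], and the decomposition of MI into directed parts appears in [4]. A recent survey is [5]. DI is usually optimized over the input of a fixed channel, or over a channel under a distortion constraint. Causal optimal transport [6] does fix both marginal laws, but it forbids backward flow and optimizes an expected cost. We know of no earlier study of the range of DI with both laws fixed.

Maximizing MI over couplings is the minimum entropy coupling problem, and it yields a metric between distributions [7], [8]. Yu and Tan [2] found the first-order rate for memoryless sources. Cicalese *et al.* [9] determined the optimum within one bit using the majorization meet, and Compton *et al.* [10] did so within about 0.53 bits using the laws of the self-information. Proposition 3 is a directed counterpart of the latter result, with paths in place of terminal values and with a larger error. Varentropy is known to govern noncausal conversion between sources [11] and to obstruct finitary coding [12]. The first-order part of Proposition 3 is in the spirit of unilateral coding theorems [13].

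The closest precedent for Proposition 1 is the work of Gossner and Tomala [14]. They characterize by an entropy inequality the long-run beliefs of one observer who sees a function of a process. Related constraints occur in coordination through actions [15]. Our constraint is of their type. Here there are two observers, one for each sequence, and each must see a prescribed law exactly. We show that both requirements can be met at once, with an error of optimal order.

The proofs use several existing ideas: multiplicative cascades [16] and their spine decomposition [17], soft covering [18] with a variable-length index [19], and the interval algorithm [20]. They also use the supermodularity of entropy on the majorization lattice [21]. The explicit quantity in Proposition 2 is within a factor of two of the lattice metric of [22], so that metric acquires an interpretation through DI.

## III. PROBLEM FORMULATION

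Let $X^M$ and $Y^M$ be sequences of length $M\ge2$ over a codebook $\{1,\dots,p\}$, $p\ge2$, with laws $\mu$ and $\nu$. Write $Z^m=(X^m,Y^m)$, and let $\Gamma(\mu,\nu)$ be the set of couplings. Logarithms are natural. Constants in $O(\cdot)$ are absolute from here on, while $o(\cdot)$ may depend on the sources.

The *flow vector* $T(\gamma)=(F,B,S)$ of a joint law $\gamma$ has the forward, backward, and instantaneous components

$$
\begin{aligned}
F&=\sum_{m=1}^M I(X^{m-1};Y_m\mid Y^{m-1}),\\
B&=\sum_{m=1}^M I(Y^{m-1};X_m\mid X^{m-1}),\\
S&=\sum_{m=1}^M I(X_m;Y_m\mid Z^{m-1}).
\end{aligned}\tag{1}
$$

Put $H(Y\|X)=\sum_m H(Y_m\mid X^m,Y^{m-1})$. The chain rule gives

$$
\begin{aligned}
DI(X\to Y)&=F+S=H(Y^M)-H(Y\|X),\\
DI(Y\to X)&=B+S=H(X^M)-H(X\|Y),\\
I(X^M;Y^M)&=F+B+S.
\end{aligned}\tag{2}
$$

We study the set of flow vectors of couplings, together with the shortfalls of the best one-way and symmetrized scores:

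$$
\Delta_M=\min_{\Gamma(\mu,\nu)}H(Y\|X),\qquad
D_M=\min_{\Gamma(\mu,\nu)}\big[H(Y\|X)+H(X\|Y)\big].\tag{3}
$$

Thus the largest $DI(X\to Y)$ is $H(\nu)-\Delta_M$, and the largest $DI(X\to Y)+DI(Y\to X)$ is $H(\mu)+H(\nu)-D_M$.

To relate this to [1], fix $M$ and $p$, and take two lists of $n$ realizations whose histograms tend to $\mu$ and $\nu$. The limits of the joint histograms obtained by matching the lists are exactly the elements of $\Gamma(\mu,\nu)$. If the shrinkage coefficient tends to zero, the possible limits of SODA are therefore the DI values of these couplings.

Finally, define the *self-information paths* $\imath_m(x)=-\ln\mu(x^m)$ and $\jmath_m(y)=-\ln\nu(y^m)$, with $\imath_0=\jmath_0=0$, and the transport cost

$$
W_M=\min_{\Gamma(\mu,\nu)}E\max_{0\le m\le M}\big[\jmath_m(Y^M)-\imath_m(X^M)\big].\tag{4}
$$

This is a linear program with no causality constraint. It depends only on the laws of two real-valued paths.

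## IV. CONSTRUCTION OF THE COUPLINGS

We use two constructions. Their error bounds are stated in Appendix A.

*Tree coupling:* Let $(U,X,Y)$ be finite random variables with law $P_U(u)w(x,y\mid u)$, where $X\sim P$ and $Y\sim Q$.

1) Assign an independent symbol $\Phi(z^m)\sim P_U$ to every joint history $z^m$, $0\le m<M$.

2) For $m=1,\dots,M$, put $U_m=\Phi(Z^{m-1})$ and draw $(X_m,Y_m)$ from $w(\cdot\mid U_m)$.

Given $\Phi$, the joint past reveals $U_m$, which creates the desired flows. The marginal laws, however, are correct only after averaging over $\Phi$, and this averaging destroys the lagged flows. Lemma 2 obtains both properties from a single coupling.

*Interval coupling:* Let the labels $A$ and $A'$ be functions of $X^M$ and $Y^M$, respectively. Let $c(a,a')$ be the maximum of $\jmath_m(y)-\imath_m(x)$ over $0\le m\le M$ and over sequences $x,y$ of positive probability with labels $a,a'$. Put $\eta=1/(2Mp)$.

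1) Draw $(A,A')=(a,a')$ from the joint law that the labels have under a minimizer of (4). Set
$$
N=\left\lceil \frac{e^{c(a,a')}}{\eta^{2}\Pr(A=a)}\right\rceil .\tag{5}
$$

2) Draw independently $\Theta$ uniform on $[0,1)$ and $K$ uniform on $\{0,\dots,N-1\}$. Put $\Theta'=(K+\Theta)/N$.

3) Divide $[0,1)$, in lexicographic order, into intervals of lengths $\mu(x\mid a)$. Let $X^M$ be the sequence whose interval contains $\Theta$. Obtain $Y^M$ in the same way from $\nu(\cdot\mid a')$ and $\Theta'$.

Both $\Theta$ and $\Theta'$ are uniform given the labels, so this is a coupling of $\mu$ and $\nu$. The index $K$ is a reserve of randomness that covers the largest lead of $\jmath_m$ over $\imath_m$.

## V. RESULTS

All proofs are in Appendix B.

### A. Memoryless Sources

Let $\mu=P^{\otimes M}$, $\nu=Q^{\otimes M}$, and $h_+=\max\{H(P),H(Q)\}$. Call a finite triple $(U,X,Y)$ *admissible* if $X\sim P$, $Y\sim Q$, and

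$$
H(X,Y\mid U)\ge h_+.\tag{6}
$$

Define

$$
\mathcal R(P,Q)=\big\{\big(I(U;Y),\,I(U;X),\,I(X;Y\mid U)\big):(U,X,Y)\text{ admissible}\big\}.
$$

The three coordinates sum to $H(P)+H(Q)-H(X,Y\mid U)$. Hence (6) says exactly that their sum exceeds neither entropy.

**Proposition 1:** *The set $\mathcal R(P,Q)$ is compact and convex, and $2p+2$ values of $U$ suffice. Every $\gamma\in\Gamma(P^{\otimes M},Q^{\otimes M})$ satisfies $T(\gamma)/M\in\mathcal R(P,Q)$. Conversely, for every $t\in\mathcal R(P,Q)$, some such $\gamma$ satisfies*

$$
\|T(\gamma)/M-t\|_\infty=O\!\left(\frac{\ln p}{\sqrt M}\right).\tag{7}
$$

*The order $M^{-1/2}$ cannot be improved when $H(P)=H(Q)$ and $\operatorname{Var}\ln P(X)\ne\operatorname{Var}\ln Q(Y)$.*

We turn to the symmetrized score used for indexing in [1]. Write $P\prec R$ if, for every $j$, the $j$ largest entries of $R$ have at least the total mass of the $j$ largest entries of $P$. Sorted distributions form a lattice under this order [21], with join $P\vee Q$ and meet $P\wedge Q$. Define

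$$
d(P,Q)=\min_{\text{admissible}}\big[H(X\mid Y,U)+H(Y\mid X,U)\big].\tag{8}
$$

**Proposition 2:** *For memoryless sources, $0\le D_M-M\,d(P,Q)\le O(\sqrt M\ln p)$. The function $d$ is a metric on distributions up to relabeling, and*

$$
h_+-H(P\vee Q)\ \le\ d(P,Q)\ \le\ 2\,\big[h_+-H(P\vee Q)\big].\tag{9}
$$

*Both constants are best possible. The lower bound is attained when $Q$ is the law of a function of $X\sim P$. For $P=(\frac12,\frac12)$ and $Q=(\frac12+\epsilon,\frac12-\epsilon)$, as $\epsilon\downarrow0$,*

$$
d(P,Q)=4\epsilon^2+O(\epsilon^3),\qquad h_+-H(P\vee Q)=2\epsilon^2+O(\epsilon^4).
$$

*Remark:* In this binary example, coupling each frame independently costs at least $\epsilon$ per frame, by (16) below. Memory in the coupling reduces the cost to order $\epsilon^2$, although neither source has memory.

### B. Sources With Memory

**Proposition 3:** *For arbitrary laws $\mu$ and $\nu$,*

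$$
W_M-1\ \le\ \Delta_M\ \le\ W_M+O\big(\sqrt{M\ln M}\,\ln p\big).\tag{10}
$$

*If the sources are stationary and ergodic with entropy rates $h$ and $h'$, then for all $f,b\ge0$ with $f+b\le\min\{h,h'\}$ there are couplings $\gamma_M$ with $T(\gamma_M)/M\to(f,b,0)$.*

The laws of two ergodic videos thus give no first-order evidence about the direction of flow.

For the second-order term, say that a source is *regular with parameters $(h,\sigma)$*, where $\sigma\ge0$, if the following holds. Let $\xi_M\in C[0,1]$ be the polygonal path with $\xi_M(m/M)=(\imath_m-mh)/\sqrt M$. Then $\xi_M$ converges in law to $\sigma$ times a standard Brownian motion, and $\sup_M E\|\xi_M\|_\infty^2<\infty$.

Memoryless sources and stationary irreducible Markov chains are regular, with $h$ the entropy rate and $\sigma^2=\lim\operatorname{Var}(\imath_M)/M$. For these sources, $\imath_m-mh$ differs by a bounded term from a martingale with bounded stationary ergodic increments. The martingale invariance principle and Doob's inequality then apply.

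**Proposition 4:** *If the two sources are regular with parameters $(h,\sigma)$ and $(h,\sigma')$, then*

$$
\max_{\Gamma(\mu,\nu)}DI(X\to Y)=H(\nu)-|\sigma-\sigma'|\sqrt{2M/\pi}+o(\sqrt M),\tag{11}
$$

$$
\max_{\Gamma(\mu,\nu)}I(X^M;Y^M)=H(\nu)-\tfrac12|\sigma-\sigma'|\sqrt{2M/\pi}+o(\sqrt M).\tag{12}
$$

Equation (12) follows readily from [10] and is included for comparison. MI pays for the positive part of a Brownian endpoint, while DI pays for the running maximum. The factor of two is the reflection principle.

*Example:* Take Meshalkin's pair $P=(\frac14,\frac14,\frac14,\frac14,0)$ and $Q=(\frac12,\frac18,\frac18,\frac18,\frac18)$. In bits, both entropies are 2, while $\sigma=0$ and $\sigma'=1$. The join is $(\frac12,\frac16,\frac16,\frac16,0)$. Table I shows that only the symmetrized score separates the two sources at first order.

**TABLE I.** Shortfall of the best coupling for Meshalkin's pair, in bits

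| Score | Entropy ceiling | Shortfall as $M\to\infty$ |
|---|---|---|
| MI | $2M$ | $\sim\frac12\sqrt{2M/\pi}$ |
| DI, either direction | $2M$ | $\sim\sqrt{2M/\pi}$ |
| Symmetrized DI | $4M$ | $\sim Md$, with $0.207<d<0.416$ |

## VI. CONCLUSION

We determined the directed information rates that a coupling of two memoryless sources can produce. Optimizing the symmetrized DI over couplings gives a metric between such sources that requires no pairing of samples. For one-way DI, a transport problem between self-information paths covers arbitrary sources and gives the exact square-root term for regular sources of equal entropy rate. The full region for Markov sources remains open, and we have not shown that the error in (10) is optimal. The couplings of Proposition 1 come from an existence argument, and we give no efficient algorithm for them.

## APPENDIX A: ERROR BOUNDS FOR THE COUPLINGS

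For a finite random variable $K$, let $T(\cdot\mid K)$ denote (1) with every term also conditioned on $K$. It is the average of the flow vectors of the conditional laws. We abbreviate total variation distance as TV.

**Lemma 1:** *(a) Conditioning on $K$ changes each of $F$, $B$, $S$, and $H(Y\|X)$ by at most $H(K)$.*

*(b) Suppose the marginals of $\gamma$ are at TV distances $\epsilon_1,\epsilon_2$ from $\mu,\nu$. Then some $\gamma'\in\Gamma(\mu,\nu)$ satisfies*
$$\|T(\gamma)-T(\gamma')\|_\infty\le(\epsilon_1+\epsilon_2)M\ln p+2\ln2 .$$

**Lemma 2:** *Let $\Phi$ be any finite random variable jointly distributed with $X^M\sim\mu$ and $Y^M\sim\nu$. Then some $\gamma\in\Gamma(\mu,\nu)$ satisfies*

$$
\|T(\gamma)-T(\cdot\mid\Phi)\|_\infty\le4I(\Phi;X^M)+4I(\Phi;Y^M)+O(\ln(Mp)).
$$

*Remark:* The bound involves only what each sequence reveals about $\Phi$ separately. The pair may reveal much more.

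**Lemma 3:** *In the tree coupling of an admissible triple, $X^M\sim P^{\otimes M}$ and $Y^M\sim Q^{\otimes M}$. Both $I(\Phi;X^M)$ and $I(\Phi;Y^M)$ are $O(\sqrt M\ln p)$.*

For a label value $a$, let $\operatorname{osc}(a)$ be the maximum of $|\imath_m(x)-\imath_m(\tilde x)|$ over $m$ and over sequences $x,\tilde x$ of positive probability with that label. Define $\operatorname{osc}(a')$ likewise from $\jmath$.

**Lemma 4:** *For all $\mu,\nu$ and all labels $A,A'$,*

$$
\Delta_M\le W_M+E\operatorname{osc}(A)+E\operatorname{osc}(A')+2H(A)+H(A')+O(\ln(Mp)).
$$

## APPENDIX B: DERIVATIONS

### Proof of Lemma 1

(a) Consider a sum $\sum_mH(V_m\mid G_m)$ in which $G_{m+1}$ determines $(G_m,V_m)$, and put $G_{M+1}=(G_M,V_M)$. Conditioning on $K$ lowers the sum by

$$
0\le\sum_mI(K;V_m\mid G_m)\le\sum_m\big[H(K\mid G_m)-H(K\mid G_{m+1})\big]\le H(K).
$$

Now $H(Y\|X)$ is such a sum, and each of $F,B,S$ is a difference of two such sums.

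(b) Correct each marginal by a maximal coupling. This gives $\gamma'\in\Gamma(\mu,\nu)$ at TV distance $\tau\le\epsilon_1+\epsilon_2$ from $\gamma$. Write $\gamma=(1-\tau)\gamma_0+\tau\gamma_1$ and $\gamma'=(1-\tau)\gamma_0+\tau\gamma_2$. Apply (a) to the index of each mixture, and use that all flow vectors lie in $[0,M\ln p]^3$. ∎

### Proof of Lemma 2

We hide $\Phi$ in a list of independent copies. Let $\rho$ be the law of $\Phi$. On the supports of $\mu$ and $\nu$, put

$$
r_\phi(x)=\frac{\Pr(X^M=x\mid\Phi=\phi)}{\mu(x)},\qquad
r'_\phi(y)=\frac{\Pr(Y^M=y\mid\Phi=\phi)}{\nu(y)}.
$$

Let $L=\lceil M^2\max\{1,r_\Phi(X^M),r'_\Phi(Y^M)\}\rceil$, and let $\ell$ be its largest possible value. Given $(\Phi,Z^M)$, draw $K$ uniformly from $\{1,\dots,L\}$. Form $\Omega=(\Omega_1,\dots,\Omega_\ell)$ by setting $\Omega_K=\Phi$ and filling the other positions with fresh independent draws from $\rho$.

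*The flows change little.* We have $E\ln r_\Phi(X^M)=I(\Phi;X^M)$ and $E[1/r_\Phi(X^M)]\le1$. Hence $E\ln^+r_\Phi(X^M)\le I(\Phi;X^M)+1$, and likewise for $r'$. Comparing the law of $K$ with the distribution $1/(k(k+1))$ gives

$$
H(K)\le2E\ln L+\ln2\le2I(\Phi;X^M)+2I(\Phi;Y^M)+O(\ln M).
$$

The extra entries of $\Omega$ are independent of $Z^M$ given $(\Phi,K)$, so $T(\cdot\mid\Omega,K)=T(\cdot\mid\Phi,K)$. Apply Lemma 1(a) conditionally on $\Omega$, and again conditionally on $\Phi$. This yields

$$
\|T(\cdot\mid\Omega)-T(\cdot\mid\Phi)\|_\infty\le2H(K).\tag{13}
$$

*The conditional marginals are nearly correct.* Put

$$g_k(\phi,x)=r_\phi(x)\Pr(K=k\mid\Phi=\phi,X^M=x),$$

read as zero when $r_\phi(x)=0$. Summing over the position of $\Phi$ gives

$$
\Pr(\Omega=\omega,X^M=x)=\rho^{\otimes\ell}(\omega)\,\mu(x)\sum_{k=1}^{\ell}g_k(\omega_k,x).
$$

The choice of $L$ ensures $0\le g_k\le M^{-2}$. Fix $x$. Under $\rho^{\otimes\ell}$, the summands are independent and their means add up to $\sum_\phi\rho(\phi)r_\phi(x)=1$. The variance of their sum is therefore at most $M^{-2}$.

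It follows that the law of $(\Omega,X^M)$ is within TV distance $1/(2M)$ of $\rho^{\otimes\ell}\otimes\mu$. In particular, the law of $\Omega$ is within $1/(2M)$ of $\rho^{\otimes\ell}$. By the triangle inequality, the conditional law of $X^M$ given $\Omega$ has expected TV distance at most $1/M$ from $\mu$. The same argument applies to $Y^M$.

*The marginals can be made exact.* Apply Lemma 1(b) to the conditional law given each value $\omega$. This produces couplings $\gamma_\omega\in\Gamma(\mu,\nu)$ with

$$\|ET(\gamma_\Omega)-T(\cdot\mid\Omega)\|_\infty\le2\ln p+2\ln2 .$$

By Carathéodory's theorem in $\mathbb R^3$, $ET(\gamma_\Omega)$ is a convex combination of at most four vectors $T(\gamma_\omega)$. The corresponding mixture $\gamma$ belongs to $\Gamma(\mu,\nu)$. By Lemma 1(a), $T(\gamma)$ is within $\ln4$ of that combination. Together with (13), this proves the lemma. ∎

### Proof of Lemma 3

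Each step reads a new entry of $\Phi$. The triples $(U_m,X_m,Y_m)$ are therefore independent copies of $(U,X,Y)$, which gives the marginals. Given the $\sigma$-field $\mathcal G$ generated by these triples, the unread entries of $\Phi$ remain independent with law $P_U$.

We have $I(\Phi;X^M)=E\ln r$, where

$$
r=\sum_{y^M}\prod_{j=1}^M\frac{w\big(X_j,y_j\mid\Phi(X^{j-1},y^{j-1})\big)}{P(X_j)}.
$$

Put

$$
\Sigma_m=\sum_{j\le m}\ln\frac{w(X_j,Y_j\mid U_j)}{P(X_j)},\qquad\Sigma_0=0.
$$

The term $y^M=Y^M$ of $r$ equals $e^{\Sigma_M}$. Group the other terms by the first index $m$ with $y_m\ne Y_m$. Within such a group:

- The factors with $j<m$ multiply to $e^{\Sigma_{m-1}}$.
- The factor with $j=m$ is $\mathcal G$-measurable, and its sum over $y_m$ is at most $1/P(X_m)$.
- The factors with $j>m$ use distinct unread entries. Their product has conditional mean $\prod_{j>m}P_{Y|X}(y_j\mid X_j)$, whose sum over $y_{m+1},\dots,y_M$ is one.

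Consequently,

$$
E[r\mid\mathcal G]\le\exp\Big(\max_{0\le m\le M}\Sigma_m\Big)\Big(1+\sum_{m=1}^M\frac1{P(X_m)}\Big).
$$

Since $E[1/P(X_m)]\le p$, two applications of Jensen's inequality give

$$
I(\Phi;X^M)\le E\max_{0\le m\le M}\Sigma_m+\ln(1+Mp).\tag{14}
$$

The increments of $\Sigma$ are i.i.d. Their mean is $H(P)-H(X,Y\mid U)$, which is nonpositive by (6). If $V$ has law $q$ on $k$ points, then $\Pr(-\ln q(V)>\ln k+s)\le e^{-s}$, so $\|\ln q(V)\|_2\le\ln k+\sqrt2$. The increments thus have $L^2$ norm at most $3\ln p+2\sqrt2$. Doob's inequality for the centered walk now bounds (14) by $O(\sqrt M\ln p)$. The argument for $Y^M$ is symmetric. ∎

### Proof of Lemma 4

Use the interval coupling, and put $V=(A,A',K)$. The labels have their joint law from a minimizer of (4), so

$$Ec(A,A')\le W_M+E\operatorname{osc}(A)+E\operatorname{osc}(A').$$

Since $c\ge0$, (5) gives

$$
H(V)\le H(A)+H(A')+E\ln N\le Ec(A,A')+2H(A)+H(A')+O(\ln(Mp)).\tag{15}
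$$

Fix $m$. In lexicographic order, each prefix occupies an interval. Thus $(V,X^m)$ confines $\Theta'$ to a known interval of length

$$
\frac{\mu(X^m\mid A)}{N}\le\eta^2e^{-c(A,A')}\mu(X^m)\le\eta^2\nu(Y^m).
$$

The interval of the prefix $Y^m$ has length $\nu(Y^m\mid A')$. Consider two exceptional events:

- $\nu(Y^m\mid A')<\eta\,\nu(Y^m)$. Summing over prefixes shows that this has probability at most $\eta$.
- $\Theta'$ lies within $\eta\,\nu(Y^m\mid A')$ of an endpoint of the interval of $Y^m$. Since $\Theta'$ is uniform given the labels, this has probability at most $2\eta$.

Outside these events, the known interval lies inside the interval of $Y^m$. Decoding its midpoint therefore recovers $Y_m$ from $(V,X^m)$ with error probability at most $3\eta<1/2$. With $h_2$ the binary entropy function, Lemma 1(a) and Fano's inequality give

$$
H(Y\|X)\le H(V)+M\big[h_2(3\eta)+3\eta\ln p\big]=H(V)+O(\ln(Mp)).
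$$

Combining this with (15) proves the lemma. ∎

### Proof of Proposition 1

Map each law on pairs of symbols to its two marginals and the three entropies $H(X),H(Y),H(X,Y)$. The image is a compact subset of a $(2p+1)$-dimensional affine space, and conditioning on $U$ produces exactly its convex hull. The admissibility constraints are closed and linear on this hull, and for fixed $P,Q$ the three rates are affine. Compactness and convexity follow, and Carathéodory's theorem gives the cardinality bound.

*Converse.* Given a coupling, let $\tau$ be independent of it and uniform on $\{1,\dots,M\}$. Put $U=(\tau,Z^{\tau-1})$, $X=X_\tau$, and $Y=Y_\tau$. Since $Y^M$ is memoryless,

$$
F=MH(Q)-\sum_mH(Y_m\mid Z^{m-1})=M\,I(U;Y).
$$

Likewise $B=M\,I(U;X)$ and $S=M\,I(X;Y\mid U)$. The triple is admissible because $M\,H(X,Y\mid U)=H(Z^M)\ge Mh_+$.

*Achievability.* Use the tree coupling of an admissible triple with rate vector $t$. Given $(\Phi,Z^{m-1})$, the pair $(X_m,Y_m)$ has law $w(\cdot\mid U_m)$, and $U_m\sim P_U$. The forward flow conditioned on $\Phi$ is therefore

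$$H(Y^M\mid\Phi)-MH(Y\mid U)=M\,I(U;Y)-I(\Phi;Y^M).$$

Treating the other components in the same way gives

$$
T(\cdot\mid\Phi)=Mt-\big(I(\Phi;Y^M),\,I(\Phi;X^M),\,0\big).
$$

Lemmas 2 and 3 now give (7).

*Optimality.* Suppose $H(P)=H(Q)=h$. Taking $U=Y$ independent of $X$ shows that $(h,0,0)\in\mathcal R(P,Q)$. Proposition 4, whose proof does not use the present result, shows that every coupling has

$$F\le Mh-|\sigma-\sigma'|\sqrt{2M/\pi}+o(\sqrt M).$$

When $\sigma\ne\sigma'$, the error at this point is thus at least of order $M^{-1/2}$. ∎

### Proof of Proposition 2

By (2), $H(Y\|X)+H(X\|Y)=MH(P)+MH(Q)-(F+B+2S)$. At the point of $\mathcal R(P,Q)$ given by $(U,X,Y)$, the value of this expression per frame is

$$
H(X,Y\mid U)-I(X;Y\mid U)=H(X\mid Y,U)+H(Y\mid X,U).
$$

The estimate for $D_M$ therefore follows from Proposition 1. Write $J=H(P\vee Q)$. By Schur concavity of entropy, $J\le\min\{H(P),H(Q)\}$.

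*Lower bound.* We use the theorem of [21] that, for all distributions $P',Q'$,

$$H(P'\vee Q')+H(P'\wedge Q')\ge H(P')+H(Q').$$

Let $P_u,Q_u$ be the marginals given $U=u$. After padding with zeros, a joint law is majorized by each of its marginals, and hence by their meet. Thus $H(X,Y\mid U=u)\ge H(P_u\wedge Q_u)$, and the quoted inequality gives

$$I(X;Y\mid U=u)\le H(P_u\vee Q_u).$$

Let $\bar R$ be the average over $U$ of the sorted vectors $P_u\vee Q_u$. The sum of the $j$ largest entries of a vector is a convex function, so $\bar R$ majorizes both $P$ and $Q$. By concavity and Schur concavity of entropy, $I(X;Y\mid U)\le H(\bar R)\le J$. With (6), this gives $d\ge h_+-J$.

*Upper bound.* Assume $h_+>0$, since otherwise both sides vanish. Let $V\sim P\vee Q$. A majorized distribution is a mixture of permutations of the majorizing one. Hence there are random permutations $\kappa,\kappa'$, independent of $V$, with $\kappa(V)\sim P$ and $\kappa'(V)\sim Q$. Put

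$$
\alpha=\frac{h_+-J}{H(P)+H(Q)-J}\in[0,1].
$$

With probability $1-\alpha$, take $U=(\kappa,\kappa')$ and $(X,Y)=(\kappa(V),\kappa'(V))$. With probability $\alpha$, let $U$ be a separate symbol and draw $X\sim P$ and $Y\sim Q$ independently. Then

$$H(X,Y\mid U)=(1-\alpha)J+\alpha\big(H(P)+H(Q)\big)=h_+,$$

so the triple is admissible. Only the second case contributes to (8). Since $2J\le H(P)+H(Q)$, we obtain $d\le\alpha(H(P)+H(Q))\le2(h_+-J)$.

*Metric property.* For any three jointly distributed sequences,

$$
\begin{aligned}
H(V\|X)&=H(X^M,V^M)-\sum_mH(X_m\mid X^{m-1},V^{m-1})\\
&\le H(X^M,Y^M,V^M)-\sum_mH(X_m\mid X^{m-1},Y^{m-1},V^{m-1})\\
&=\sum_mH(Y_m,V_m\mid X^m,Y^{m-1},V^{m-1})\\
&\le H(Y\|X)+H(V\|Y).
\end{aligned}
$$

Glue two optimal couplings along $Y^M$ and apply this inequality in both directions. This gives the triangle inequality for $D_M$, and hence for $d$. Symmetry is immediate. By (9), $d=0$ exactly when $H(P)=H(Q)=J$. By strict Schur concavity, this holds exactly when $P$ and $Q$ are relabelings of each other.

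*Sharpness.* If $Y$ is a function of $X$, then $P\prec Q$ and $J=H(Q)$. A constant $U$ is admissible and has cost $H(P)-H(Q)=h_+-J$.

For the upper constant, we first show that every pair $(X,Y)$ satisfies

$$
\big|\max_xP_X(x)-\max_yP_Y(y)\big|\le H(X\mid Y)+H(Y\mid X).\tag{16}
$$

Let $g(X)$ be the most likely value of $Y$ given $X$. Since $1-s\le-\ln s$, we have $\Pr(Y\ne g(X))\le H(Y\mid X)$. Also $P_Y(g(x))\ge P_X(x)-\Pr(Y\ne g(X))$ for every $x$. These bounds and their mirror images prove (16).

In the binary example $J=H(Q)$, so $h_+-J=2\epsilon^2+O(\epsilon^4)$, and (9) gives $d\le4\epsilon^2+O(\epsilon^4)$. Take an optimal triple. We have $E\max_yQ_U(y)\ge\frac12+\epsilon$. Applying (16) given $U$ yields $E\max_xP_U(x)\ge\frac12+\epsilon-d$. For small $\epsilon$ we have $d<\epsilon$, so concavity gives $H(X\mid U)\le h_2(\frac12+\epsilon-d)$. Therefore

$$
\begin{aligned}
d&=2H(X,Y\mid U)-H(X\mid U)-H(Y\mid U)\\
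&\ge2\ln2-h_2(\tfrac12+\epsilon-d)-h_2(\tfrac12+\epsilon)=4\epsilon^2-O(\epsilon^3).
\end{aligned}
$$

This matches the upper bound. ∎

### Proof of Proposition 3

*Lower bound.* For a coupling $\gamma$, put

$$
\Lambda_m=\prod_{j\le m}\frac{\mu(X_j\mid X^{j-1})}{\gamma(X_j\mid Z^{j-1})},\qquad
C_m=-\sum_{j\le m}\ln\gamma(Y_j\mid X^j,Y^{j-1}).
$$

The process $C_m$ is nondecreasing, and $EC_M=H(Y\|X)$. Since $\nu(Y^m)\ge\gamma(Z^m)$,

$$
\jmath_m-\imath_m\le-\ln\gamma(Z^m)-\imath_m=C_m+\ln\Lambda_m\le C_M+\ln\max_{0\le j\le M}\Lambda_j.
$$

The process $\Lambda_m$ is a nonnegative supermartingale for the filtration of $Z^m$, with $\Lambda_0=1$. Hence $\Pr(\max_j\Lambda_j\ge e^s)\le e^{-s}$, and $E\ln\max_j\Lambda_j\le1$. Maximizing over $m$ and taking expectations gives $W_M\le H(Y\|X)+1$.

*Upper bound.* For $\delta>0$, use the label $A=(\lfloor\imath_m/\delta\rfloor)_{m\le M}$, whose oscillation is at most $\delta$. This sequence is nondecreasing, so it is determined by the times at which it first reaches each level. At most $M^k$ labels therefore end at level $k$. Give each of them the weight $\frac12(2M)^{-k}$. The weights sum to at most one, so

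$$
H(A)\le\ln2+\frac{H(\mu)}{\delta}\ln(2M)\le\ln2+\frac{M\ln p\,\ln(2M)}{\delta}.
$$

Define $A'$ in the same way, and apply Lemma 4 with $\delta=\sqrt{M\ln M}$. This proves (10).

*Ergodic sources.* The Shannon–McMillan theorem gives $E|\imath_m-mh|=o(m)$. Because $\imath_m$ is monotone, comparison on arbitrarily fine fixed grids of values of $m/M$ gives $E\max_{m\le M}|\imath_m-mh|=o(M)$. The same holds for $\jmath$ with rate $h'$, and for the delayed sequence $\tilde X^M=(1,X_1,\dots,X_{M-1})$ with rate $h$.

For the pair $(\tilde X^M,Y^M)$ we thus have $W_M=M(h'-h)^++o(M)$. By (10), some coupling has $DI(\tilde X\to Y)=M\min\{h,h'\}+o(M)$. Extend it by drawing $X_M$ from its conditional law given $X^{M-1}$. The resulting coupling of $\mu$ and $\nu$ has $F=DI(\tilde X\to Y)$. Since $F+B+S\le\min\{H(\mu),H(\nu)\}$, both $B$ and $S$ are $o(M)$.

Exchanging the sources gives the corresponding backward coupling. Mix these two with the independent coupling and apply Lemma 1(a). This reaches every stated $(f,b,0)$. ∎

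### Proof of Proposition 4

Let $\xi_M$ and $\xi'_M$ be the rescaled paths of the two sources.

*Reduction to $W_M$.* Fix $\epsilon>0$. By tightness, there is a compact set $\mathcal K\subset C[0,1]$ with $\Pr(\xi_M\notin\mathcal K)\le\epsilon^2$ for all $M$. Partition $\mathcal K$ into finitely many sets of diameter at most $\epsilon$. If $\xi_M\in\mathcal K$, let $A$ be the part that contains it. Otherwise, let $A$ record this fact and the integer $\lceil\|\xi_M\|_\infty\rceil$.

That integer has bounded mean, so $H(A)$ is bounded in $M$. By the Cauchy–Schwarz inequality,

$$
\frac{E\operatorname{osc}(A)}{\sqrt M}\le\epsilon+2E\big[(\|\xi_M\|_\infty+1)\mathbf 1\{\xi_M\notin\mathcal K\}\big]\le C\epsilon,
$$

where $C$ depends only on the source. Define $A'$ likewise. Apply Lemma 4 and the lower bound in (10), and let $M\to\infty$ and then $\epsilon\to0$. This gives $\Delta_M=W_M+o(\sqrt M)$.

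*The limiting transport problem.* The centerings $mh$ cancel in (4), and every coupling of the two paths lifts to a coupling of the sequences. Hence $W_M/\sqrt M$ is the optimal transport cost between the laws of $\xi_M$ and $\xi'_M$ for the cost $\max_t(g(t)-f(t))$.

This cost is 1-Lipschitz in each argument. Regularity gives convergence in law and uniform integrability, and therefore convergence in the 1-Wasserstein distance on $C[0,1]$. By gluing couplings, the optimal costs converge:

$$
\frac{W_M}{\sqrt M}\to\inf E\max_{0\le t\le1}(\sigma'\beta'_t-\sigma\beta_t).
$$

The infimum is over all couplings of two standard Brownian motions $\beta,\beta'$. Recall that $E\max_t\beta_t=\sqrt{2/\pi}$. The choice $\beta'=\beta$ has cost $|\sigma-\sigma'|\sqrt{2/\pi}$. No coupling does better, as follows by taking expectations in

$$
\max(g-f)\ge\max g-\max f,\qquad\max(g-f)\ge\max(-f)-\max(-g).
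$$

This proves (11).

*Mutual information.* Let $q_M$ and $q'_M$ be the quantile functions of $\imath_M$ and $\jmath_M$. By [10, Theorems 3.4 and 4.1], the minimum joint entropy over $\Gamma(\mu,\nu)$ exceeds $\int_0^1\max\{q_M,q'_M\}$ by between $0$ and $1/e$ nats. Subtracting $H(\mu)=\int_0^1q_M$ gives

$$
H(\nu)-\max_{\Gamma(\mu,\nu)}I(X^M;Y^M)=\int_0^1(q'_M-q_M)^++O(1).
$$

By regularity, the centered and rescaled quantile functions converge in $L^1$ to those of $\sigma\beta_1$ and $\sigma'\beta_1$. The integral divided by $\sqrt M$ therefore tends to $E[((\sigma'-\sigma)\beta_1)^+]=|\sigma-\sigma'|/\sqrt{2\pi}$. This proves (12). ∎
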